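\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{definition}[1][Definition.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\def\C{\mathcal{C}}
\def\U{\mathcal{U}}
\def\M{\mathcal{M}}
\def\F{\mathbb{F}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\od{\stackrel{\mathrm{def}}{=}}
\def\supp{\operatorname{supp}}
\def\dist{\operatorname{dist}}
\def\Var{\operatorname{Var}}
\def\eps{\varepsilon}

\begin{document}

\title{Dimension and rare events: bounding the embedding dimension of convex neural codes under elliptical and log-concave stimuli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
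A neural code that arises from convex receptive fields constrains the dimension of the stimulus space. Its minimal embedding dimension measures this constraint, and can be exponential in the number of neurons. How much dimension can be revealed by activity that has a reasonable chance of occurring? Suppose that every maximal codeword has probability at least $\delta$. We prove that if the stimulus distribution is Gaussian, or more generally elliptical, then the minimal embedding dimension is at most $9\ln(1/\delta)+9$. This is optimal up to a constant factor. For log-concave stimulus distributions, including the uniform distribution on any convex body, we prove the bound $O(\ln^3(2/\delta))$. Neither bound depends on the number of neurons, the shapes of the convex fields, or the true dimension. For elliptical stimuli we also show that a population whose response has entropy $H$ can be realized in dimension $O((H+1)/\eps)$ after discarding codewords of total probability $\eps$, and that with high probability the patterns that recur in $m$ independent trials certify only $O(\ln m)$ dimensions. The proofs rest on two geometric results: a sharp threshold for a random subspace to meet an arbitrary set of given Gaussian measure, and a dimension-free transversal theorem for convex sets of large log-concave measure.
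\end{abstract}

\tableofcontents

\section{Introduction}

A population of sensory neurons divides the space of stimuli into regions, according to which neurons respond. An observer downstream sees the responses but never the regions. Even so, when receptive fields are convex, the list of possible responses says a good deal about the space. It determines the homotopy type of the part covered by the fields \cite{gap}, and it can rule out every space of too low a dimension.

Curto, Itskov, Veliz-Cuba and Youngs \cite{CIVY} set out to find which features of a stimulus space can in principle be recovered from neural activity. They attached to each code $\C$ a neural ideal, whose canonical form lists the minimal relationships among the receptive fields. Their test case was the \emph{minimal embedding dimension} $d(\C)$, the least dimension in which convex fields can produce $\C$. They bounded $d(\C)$ from below using Helly's theorem, showed by example that the relations ignored by this bound also matter, and left open how much the full canonical form says about dimension.

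In the worst case it says a great deal. The Helly bound is less than the number of neurons $n$, but Jeffs \cite{Jeffs-dim} found codes for which $d(\C)$ is exponential in $n$. A code, however, records only which responses are possible. A brain or an experimenter has to wait for them to happen, and a response that almost never occurs cannot be used to infer anything. This leads to the following version of the problem.
\medskip

\noindent{\bf Question:} \textit{How many stimulus dimensions can be certified by codewords that are likely enough to be observed?}
\medskip

\noindent We let the observer know the entire canonical form, and use any valid argument at all. An upper bound must therefore come from a low-dimensional arrangement of convex sets that produces all the likely codewords and obeys every receptive field relationship exactly.

Here we construct such arrangements for every population with convex receptive fields, provided the stimulus distribution is elliptical or log-concave. Our main theorem implies that if each maximal codeword has probability at least $\delta$, then
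$$d(\C)\le 9\ln(1/\delta)+9 \quad\text{(elliptical)},\qquad d(\C)=O\big(\ln^3(2/\delta)\big)\quad\text{(log-concave)}.$$
Under these distributions, a large embedding dimension is always due to rare events. In particular, any realization of a code whose embedding dimension is exponential in $n$ has a maximal codeword whose probability is doubly exponentially small in $n$. Some hypothesis on the stimuli is necessary, since otherwise $d(\C)$ can equal $1/\delta-1$.

For elliptical stimuli we answer the Question up to a constant factor, in three forms. The largest dimension that can be certified has the order of $\ln(1/\delta)$; of the entropy of the response, if a fixed fraction of the activity may be discarded; and of the logarithm of the number of trials, if only recurring patterns are used. For general log-concave stimuli we obtain the cubes of these quantities, and we do not know the best exponent. All of these are upper bounds on what can be inferred. They do not compute $d(\C)$ for an individual code.

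The idea is to intersect the receptive fields with a low-dimensional flat (affine subspace). This never creates a new codeword, so the task is to find a flat that loses none of the likely ones. We prove that a random subspace of dimension $(2+o(1))\ln(1/\delta)$ is likely to meet any given Borel set of Gaussian measure $\delta$, in any ambient dimension, and that the constant $2$ is sharp. We then prove that any $N$ convex sets of measure at least $\delta$ under a log-concave distribution are all met by one flat of dimension $O(\ln(2N)\ln^2(2/\delta))$.

A logarithmic limit on measurable dimension was proposed by Eckmann and Ruelle \cite{ER} for one particular estimator, the correlation dimension of a time series. Random projection \cite{JL} is known to reduce the dimension of half-space classifiers that have a large margin \cite{AV}. Our results apply to every method of inference from the code, and need no margin. In the opposite direction, Wu and Itskov \cite{WI} develop topological estimators of dimension from graded responses. The earlier work closest to our geometric theorems is discussed in Section~\ref{sec:flats}.

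The paper is arranged as follows. Section~\ref{sec:background} recalls convex codes and reduces our problem to one about flats. Section~\ref{sec:main} contains the main theorems, with examples showing to what extent they are sharp. Section~\ref{sec:flats} presents the two geometric results. The longer proofs are collected in the Appendix.

\section{Background \& Motivation}\label{sec:background}

\subsection{Preliminaries}

We follow the terminology of \cite{CIVY}. A \emph{neural code} on the neurons $[n]=\{1,\ldots,n\}$ is a set $\C\subseteq\{0,1\}^n$. A codeword $c$ has support $\supp(c)\od\{i\mid c_i=1\}$, and it is \emph{maximal} if no other codeword has a support containing $\supp(c)$.

Let $\U=\{U_1,\ldots,U_n\}$ be subsets of a stimulus space $X$, called \emph{receptive fields}. For $\sigma\subseteq[n]$ and $c\in\{0,1\}^n$, put
$$U_\sigma\od\bigcap_{i\in\sigma}U_i,\qquad A_c\od U_{\supp(c)}\setminus\bigcup_{j\notin\supp(c)}U_j,$$
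where $U_\emptyset=X$. The \emph{atom} $A_c$ consists of the stimuli that evoke the response $c$, and the code of the population is $\C(\U)\od\{c\mid A_c\ne\emptyset\}$.

\begin{definition}
A code $\C$ is \emph{convex} if $\C=\C(\U)$ for some $X\subseteq\RR^d$ and some sets $U_i\subseteq X$ that are convex and open in $\RR^d$. The least $d\ge1$ for which this is possible is the \emph{minimal embedding dimension} $d(\C)$.
\end{definition}

We write $D\ge 1$ for the true dimension of the stimuli, and take $X=\RR^D$ for the population under study. This loses nothing. Enlarging $X$ can only add the all-zeros codeword, and that word has no effect on $d(\C)$: after intersecting the fields with a large open ball, we may include it or omit it by our choice of $X$.

The \emph{neural ideal} $J_\C\subseteq\F_2[x_1,\ldots,x_n]$ has zero set $\C$. It is generated by its \emph{canonical form} $CF(J_\C)$, which consists of the products $\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)$ corresponding to the minimal relationships
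$$U_\sigma\subseteq\bigcup_{j\in\tau}U_j,\qquad \sigma\cap\tau=\emptyset$$
\cite[Theorem 4.3]{CIVY}. Those with $\tau=\emptyset$ are called Type 1 relations. A second code $\C'$ satisfies all the relations in $CF(J_\C)$ if and only if $\C'\subseteq\C$.

\begin{definition}
Let $\C$ be a convex code and $S\subseteq\C$. The \emph{dimension certified by} $S$ is
$$d(S;\C)\od\min\{d(\C')\mid \C'\text{ is convex and }S\subseteq\C'\subseteq\C\}.$$
\end{definition}

\noindent This is the best lower bound on $D$ available to an observer who has seen the words in $S$, and who knows that the fields are convex and satisfy the relations in $CF(J_\C)$. Note that $d(\C;\C)=d(\C)$.

\subsection{Known bounds on the minimal embedding dimension}

A minimal Type 1 relation of degree $j$ gives $d(\C)\ge j-1$ \cite{CIVY}, and this has a homological refinement \cite{CV}. Larger lower bounds come from the following result of Jeffs (see \cite{Jeffs-sun} and \cite[Theorem 1.11]{Jeffs-dim}).
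\medskip

\noindent{\bf Sunflower theorem.} {\em Let $V_1,\ldots,V_r\subseteq\RR^d$ be convex open sets, with $r>d$. Suppose that all the intersections $V_a\cap V_b$, $a\neq b$, are equal to one nonempty set $V$. Then every convex set that meets each $V_a$ also meets $V$.}
\medskip

\noindent As for upper bounds, Cruz, Giusti, Itskov and Kronholm \cite{CGIK} showed that a code with $N$ maximal codewords that is closed under intersections has $d(\C)\le\max\{2,N-1\}$. Jeffs showed that this is attained for values of $N$ that are exponential in $n$ \cite{Jeffs-dim}. A substantially smaller bound for all convex codes must therefore use more information than $n$ and $N$.

\subsection{Stimulus distributions}

Suppose that stimuli are drawn from a Borel probability measure $\mu$ on $\RR^D$. The \emph{probability} of a codeword and the \emph{entropy} of the response are
$$p(c)\od\mu(A_c),\qquad H\od\sum_{c\in\C}p(c)\ln\frac1{p(c)}\le n\ln2.$$
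Both are properties of neural activity, and can be measured without access to the stimuli. We consider two families of distributions.

\begin{definition}
The distribution $\mu$ is \emph{elliptical} if it is the image of a rotation-invariant probability measure on $\RR^D$ under an affine map. It is \emph{log-concave} if it has a density $e^{-V}$ with respect to Lebesgue measure on some flat, where $V$ is convex and may take the value $+\infty$. Point masses count as log-concave.
\end{definition}

\noindent Gaussian stimuli, white or correlated, belong to both families. The first family also contains Gaussian scale mixtures and the uniform distributions on spheres and ellipsoids. The second contains the uniform distribution on every convex body.

\subsection{Slices of a code}

For a flat $E\subseteq\RR^D$, let $\C|_E$ be the code of the sets $U_i\cap E$ in the stimulus space $E$. Thus
$$\C|_E=\{c\mid E\cap A_c\ne\emptyset\}\subseteq\C.$$
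If the $U_i$ are convex and open and $\dim E\ge1$, then $\C|_E$ is convex and $d(\C|_E)\le\dim E$. (A flat of dimension zero can always be enlarged to a line.)

Atoms need not be convex. At the price of one more dimension, it is enough for $E$ to meet the convex sets $U_{\supp(c)}$. This is the monotonicity construction of \cite{CGIK}, which we include in the form we need.

\begin{lemma}\label{lem:slice}
Let $U_1,\ldots,U_n\subseteq\RR^D$ be convex and open, and let $S\subseteq\C=\C(\U)$. If a flat $E$ of dimension $k\ge1$ meets $U_{\supp(c)}$ for every $c\in S$, then $d(S;\C)\le k+1$.
\end{lemma}

\begin{proof}
Identify $E$ with $\RR^k$, and let $V_i=U_i\cap E$. Choose distinct points $y_c\in V_{\supp(c)}$ for $c\in S$. Let $B\subset\RR^{k+1}$ be an open ball so large that its boundary contains a point above each $y_c$. Near this point, cut off a small nonempty cap $B\cap Q_c$ with a closed half-space $Q_c$. We may take the caps to be pairwise disjoint, with $B\cap Q_c\subseteq V_{\supp(c)}\times\RR$. The sets
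$$W_i=\big(B\cap(V_i\times\RR)\big)\setminus\bigcup_{c\in S,\ c_i=0}Q_c$$
are convex and open. Let $\C'$ be their code in the stimulus space $B$. A point of the cap $B\cap Q_c$ has codeword $c$, and a point of $B$ in no cap has a codeword in $\C|_E$. Hence $S\subseteq\C'\subseteq\C$.
\end{proof}

\section{How to bound dimension using the probabilities of codewords}\label{sec:main}

In Theorems~\ref{thm:main}--\ref{thm:samples}, $\U$ is any finite collection of convex open sets in $\RR^D$, $\C=\C(\U)$, and $\mu$ is the stimulus distribution. The letters $K,K_1,K_2,\ldots$ denote positive absolute constants. The four theorems of this section are proved in Section~\ref{sec:proof-main}.

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $\delta>0$, and suppose that $N\ge1$ codewords have probability at least $\delta$. Let $S$ consist of all codewords whose support is contained in the support of one of these.
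\begin{enumerate}
\item[(i)] If $\mu$ is elliptical, then $d(S;\C)\le 9\ln(1/\delta)+9$.
\item[(ii)] If $\mu$ is log-concave, then $d(S;\C)\le K\ln(2N)\ln^2(2/\delta)\le K\ln^3(2/\delta)$.
\end{enumerate}
In particular, if every maximal codeword has probability at least $\delta$, then $d(\C)$ satisfies the same bounds.
\end{theorem}

In the last statement the code is reproduced exactly, including non-maximal codewords of tiny or zero probability. The low-dimensional arrangement thus has the same neural ring and the same canonical form as the original. Read in reverse, part (i) says that under elliptical stimuli some maximal codeword has probability at most $e^{1-d(\C)/9}$, in every convex realization of $\C$.

\subsection{Entropy and finite recordings}

The next two theorems make no assumption about the rarest codeword.

\begin{theorem}\label{thm:entropy}
Let $0<\eps<1$. If $\mu$ is elliptical, there is a convex code $\C'\subseteq\C$ of total probability at least $1-\eps$ with
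$$d(\C')\le 3(H+1)/\eps+7.$$
If $\mu$ is log-concave, the same holds with the bound $K\big((H+1)/\eps\big)^3$.
\end{theorem}

Since $H\le n\ln2$, under elliptical stimuli $99\%$ of the activity of $n$ neurons with convex fields is accounted for in dimension $O(n)$. This is the range that Helly's theorem already reaches with Type 1 relations.

\begin{theorem}\label{thm:samples}
Draw $m\ge2$ independent stimuli from $\mu$, and let $S$ be the set of codewords that are evoked at least twice. If $\mu$ is elliptical, then with probability at least $1-1/m$,
$$d(S;\C)\le 16\ln m+8.$$
If $\mu$ is log-concave, the same holds with the bound $K\ln^3m$.
\end{theorem}

For instance, the patterns that recur in a million frames of Gaussian noise will almost certainly certify no more than $229$ dimensions, however many pixels and neurons there are.
\medskip

\noindent{\bf Remark.} Codewords seen only once can be included if the bound may depend on $n$. With probability at least $1-1/m$, every observed word has $p(c)\ge2^{-n}m^{-2}$. Theorem~\ref{thm:main} then gives the bound $O(n+\ln m)$ in the elliptical case, and its cube in the log-concave case.

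\subsection{Receptive fields that are not convex}

For elliptical stimuli, the existence of a good slice does not depend on convexity.

\begin{theorem}\label{thm:borel}
Let $U_1,\ldots,U_n\subseteq\RR^D$ be Borel sets with code $\C$, let $\mu$ be elliptical, and let $0<\delta\le1$. There is a flat $E$ of dimension at most $9\ln(1/\delta)+8$ such that $\C|_E$ contains every codeword of probability at least $\delta$.
\end{theorem}

This limits the dimension that the codewords of probability at least $\delta$ can certify under any model of receptive fields that is preserved by restriction to flats. Closed convex sets, polyhedra with a bounded number of facets, and unions of a bounded number of convex sets are all such models.

\subsection{Examples}\label{sec:examples}

Our first example shows that the elliptical bounds in Theorems~\ref{thm:main}--\ref{thm:samples} are optimal up to constant factors.
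\medskip

\noindent{\bf Example 1.} Let $\mu$ be the standard Gaussian on $\RR^r$. Take $2r$ neurons in opposing pairs, with $U_i=\{y\mid y_i>0\}$ and $U_{r+i}=\{y\mid y_i<0\}$. Suppose that $S\subseteq\C$ exhibits all $2^j$ choices of one neuron from each of some $j$ pairs. Then $d(S;\C)\ge j$. Indeed, in a convex realization of a code between $S$ and $\C$, each of these pairs is separated by a hyperplane. The $j$ hyperplanes create $2^j$ regions, which is impossible in fewer than $j$ dimensions.

\begin{itemize}
\item Each maximal codeword has probability $\delta=2^{-r}$, and $d(\C)=r=\log_2(1/\delta)$.
\item In $m=4^r$ trials, the probability that some maximal codeword appears fewer than twice is at most $2^r(1+2^r)e^{1-2^r}$, which tends to $0$. Otherwise the recurring words certify $r=\frac12\log_2m$ dimensions.
\item Let $\eps<1/2$ and $r\ge1/\eps$. Add one more Gaussian coordinate, and intersect every field with a half-space $\{y_{r+1}>t\}$ of measure $2\eps$. Now $H\le(1+2\eps r)\ln2$, so $H+1\le4\eps r$. A subcode $\C'$ of probability at least $1-\eps$ contains at least half of the $2^r$ maximal codewords. By the Sauer--Shelah lemma \cite{Sauer}, it exhibits all choices on some $\lfloor r/2\rfloor$ pairs. If $\C'$ is convex, then $d(\C')\ge\lfloor r/2\rfloor\ge(H+1)/(12\eps)$.
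\end{itemize}

\noindent The second example is modeled on the codes of Jeffs \cite{Jeffs-dim}. It shows that under log-concave stimuli, dimension of order $\ln(1/\delta)$ occurs even when it is exponential in the number of neurons.
\medskip

\noindent{\bf Example 2.} Let $F_1,\ldots,F_r$ be distinct subsets of $[n]$ of size $\lfloor n/2\rfloor$, with $2\le r\le\binom n{\lfloor n/2\rfloor}$. Define $n+1$ fields in $\RR^r$ by
$$U_i=\{y\mid y_a<1\text{ whenever }i\notin F_a\}\quad(i\in[n]),\qquad U_{n+1}=\{y\mid y_1+\cdots+y_r>r\}.$$
If every $y_a<1$, the active set at $y$ is $[n]$. Otherwise the active neurons in $[n]$ are those in $\bigcap_{y_a\ge1}F_a$. The maximal codewords therefore have supports $[n]$ and $F_a\cup\{n+1\}$. In any convex realization of this code, the sets $U_{F_a}$ intersect pairwise in $U_{[n]}\neq\emptyset$, and $U_{n+1}$ meets each of them while missing $U_{[n]}$. The Sunflower theorem gives $d(\C)=r$.

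If the coordinates of the stimulus are independent exponential variables of mean one, then $\mu$ is log-concave, and each maximal codeword has probability at least $e^{-r}(1-1/e)^r\ge e^{-2r}$. If instead $\mu$ is uniform on $r+1$ points, one in the atom of each maximal codeword, then $\delta=1/(r+1)$ and $d(\C)=1/\delta-1$. So Theorem~\ref{thm:main} fails for arbitrary stimulus distributions.

\section{Flats that meet likely sets}\label{sec:flats}

This section contains the geometry behind the preceding theorems, and makes no reference to neurons. Any $N$ nonempty sets are met by a flat of dimension at most $N-1$. We show that far fewer dimensions suffice when the sets have large measure.

\subsection{A sharp threshold for Gaussian measure}

Let $\gamma$ denote the standard Gaussian measure, both on $\RR^D$ and on the space $\RR^{D\times k}$ of matrices. Let $\omega$ be the uniform probability measure on the unit sphere $S^{k-1}\subset\RR^k$. For $k\ge3$, define
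\begin{equation}\label{eq:kappa}
\kappa\od\frac{k-2}2\Big(\frac{\pi k}2\Big)^{-1/(k-2)}\ \ge\ \frac{k-3-\ln k}2.
\end{equation}
The inequality follows from $e^{-x}\ge1-x$. In particular, $\kappa\sim k/2$.

\begin{theorem}\label{thm:gauss}
Let $D\ge1$, $k\ge3$ and $0\le\theta\le1$. Let $A\subseteq\RR^D$ and $B\subseteq\RR^{D\times k}$ be Borel sets of positive measure such that
$$\omega\{v\in S^{k-1}\mid Gv\in A\}\le\theta\quad\text{for every }G\in B.$$
Then
$$\sqrt{\ln\frac1{\gamma(A)}}+\sqrt{\ln\frac1{\gamma(B)}}\ \ge\ \sqrt{\kappa\,\big(1-\theta^{2/(k-2)}\big)}.$$
\end{theorem}

\noindent We prove this in Section~\ref{sec:proof-gauss}. Take $\theta=0$, and let $B$ be the Borel set of all $G$ that satisfy the hypothesis. We find that if $\gamma(A)\ge e^{-L}$ and $G$ is a standard Gaussian matrix, then the ellipsoid $GS^{k-1}$ meets $A$ outside an event of probability at most
\begin{equation}\label{eq:miss}
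\exp\Big(-\big(\sqrt\kappa-\sqrt L\big)_+^2\Big).
\end{equation}
For fixed $\eta>0$ and $k\ge(2+\eta)L$, this tends to $0$ as $L\to\infty$.

The constant $2$ is sharp. The half-space $\{x_1\ge t\}$ has $L\sim t^2/2$. The ellipsoid meets it only if the first row of $G$ has length at least $t$, and this length is concentrated near $\sqrt k$. The same threshold holds for the whole column space of $G$ if we use the cone $\{x_1> t|x|/\sqrt D\}$ and let $D\to\infty$ first, since then $|Gv|/\sqrt D\to1$ uniformly on $S^{k-1}$, in probability.

The closest earlier results we know are the sampling theorems of Raz \cite{Raz} and of Klartag and Regev \cite{KR}. The latter shows that a subset of $S^{D-1}$ of measure at least $\exp(-cD^{1/3})$ usually has nearly the same relative measure in a random subspace of dimension $D/2$. Theorem~\ref{thm:gauss} gives a coarser, one-sided estimate of the relative measure, but it does not depend on $D$ and holds down to the true threshold. The form of \eqref{eq:miss} resembles Gordon's theorem \cite{Gordon}, which gives a condition for a random subspace to \emph{miss} a set. Our proof uses a maximum principle along the heat flow, a method that Borell used for Ehrhard's inequality \cite{Borell-E}; see also \cite{BH}.

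\subsection{Elliptical distributions}

For $x\ge0$, write $\ell(x)\od x+\ln(1+x)+6$.

\begin{corollary}\label{cor:ell}
Let $\mu$ be an elliptical distribution on $\RR^D$.
\begin{enumerate}
\item[(i)] Any $N\ge 1$ Borel sets of measure at least $\delta>0$ are all met by one flat of dimension at most
$$\ell\Big(2\big(\sqrt{\ln(1/\delta)}+\sqrt{\ln N}\big)^2\Big).$$
\item[(ii)] Given $\eps>0$ and a finite Borel partition of $\RR^D$ with entropy $H$, there is a flat of dimension at most $\ell\big(2(H+1)/\eps\big)$ such that the parts it misses have total measure at most $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case let $x$ be the argument of $\ell$, and take $k=\lfloor\ell(x)\rfloor\ge6$. Put $y=\ell(x)-1$, so that $y<k$ and $y\le5(1+x)$. By \eqref{eq:kappa},
$$2\kappa\ge y-3-\ln y\ge x+2-\ln5>x.$$

The measure $\mu$ is the law of $b+RT\xi$, where $b$ is a vector, $T$ is a matrix, $\xi$ is uniform on $S^{D-1}$, and the random scalar $R\ge0$ is independent of $\xi$. Let $E=b+TG\RR^k$, with $G$ a standard Gaussian matrix. Suppose $\mu(A)\ge e^{-L}$. For some value $\rho$ of $R$, the probability that $b+\rho T\xi\in A$ is at least $e^{-L}$. The cone $\{z\ne0\mid b+\rho Tz/|z|\in A\}$ then has Gaussian measure at least $e^{-L}$, and $E$ meets $A$ whenever $GS^{k-1}$ meets this cone. So $E$ meets $A$ outside an event whose probability is at most \eqref{eq:miss}.

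In (i) this probability is less than $1/N$, and a union bound finishes the proof. For (ii), put $w=(\sqrt\kappa-\sqrt L)_+$. By the Cauchy--Schwarz inequality,
$$\kappa\le(\sqrt L+w)^2\le(L+1)(1+w^2)\le(L+1)e^{w^2}.$$
Thus \eqref{eq:miss} is at most $(L+1)/\kappa$. Apply this to each part of positive measure, and sum with weights equal to the measures. The expected total measure of the parts whose exceptional event occurs is at most $(H+1)/\kappa<\eps$.
\end{proof}

\subsection{Log-concave distributions}

\begin{theorem}\label{thm:logconcave}
Let $\mu$ be a log-concave distribution on $\RR^D$. Any $N\ge 1$ convex Borel sets of measure at least $\delta>0$ are all met by one flat of dimension at most $K\ln(2N)\ln^2(2/\delta)$.
\end{theorem}

\noindent We prove this in Section~\ref{sec:proof-lc}. For example, if a convex body of any dimension is cut into $N\ge2$ convex pieces of equal volume, then a flat of dimension $O(\ln^3N)$ meets every piece. For $\delta>1-1/e$ a single point suffices, namely the barycenter, by Gr\"unbaum's inequality \cite{Grunbaum,BGVV}. Theorem~\ref{thm:logconcave} describes what remains of this fact for smaller sets.

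The bound cannot be made linear in $\ln(N/\delta)$, as it is in the elliptical case.

\begin{proposition}\label{prop:lower}
For each $N\ge2$ there are a log-concave distribution and $N$ disjoint convex open sets, each of measure at least $1/(3N)$, such that every flat meeting all of them has dimension at least $\frac18\ln^2N-1$.
\end{proposition}

\begin{proof}
Let the coordinates of $y\in\RR^N$ be independent exponential variables of mean one, and let
$$V_j=\{y\mid y_j>\ln N,\ \ y_j>y_i\text{ for all }i\ne j,\ \ |y|^2<8N\}.$$
The largest coordinate exceeds $\ln N$ with probability at least $1-1/e$, and $|y|^2\ge8N$ with probability at most $1/4$. By symmetry, each $V_j$ has measure at least $1/(3N)$. Let $P$ be a matrix whose $j$-th row lies in $V_j$ for each $j$. Then
$$N^2\ln^2N\le(\operatorname{tr}P)^2\le\operatorname{rank}(P)\sum_{i,j}P_{ij}^2\le8N^2\operatorname{rank}(P).$$
If the rows lie in a flat of dimension $k$, then $\operatorname{rank}(P)\le k+1$.
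\end{proof}

When $\delta$ is of order $1/N$, the best power of $\ln N$ in Theorem~\ref{thm:logconcave} thus lies between $2$ and $3$. For the minimal embedding dimension under log-concave stimuli, we know only that the best power of $\ln(1/\delta)$ lies between $1$ and $3$. Proposition~\ref{prop:lower} shows that a linear bound, if true, will need more than a better choice of flat.

\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:proof-gauss}

Set
$$\alpha=\frac{k-2}2,\qquad s_0=\Big(\frac{\pi k}2\Big)^{-1/(2\alpha)}<1,\qquad\text{so that}\quad\kappa=\alpha s_0.$$
We give $\RR^{D\times k}$ the Euclidean norm $|G|^2=\sum G_{ij}^2$. The first lemma says that a measure on the sphere cannot concentrate near one axis unless it has large relative entropy.

\begin{lemma}\label{lem:entropy}
Let $\nu$ be a probability measure on $S^{k-1}$ with a positive continuous density $h$ relative to $\omega$. Let $I=\int\ln h\,d\nu$, and let $\lambda$ be the largest eigenvalue of $\int vv^T\,d\nu$. Then $1-\lambda\ge s_0e^{-I/\alpha}$.
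\end{lemma}

\begin{proof}
Let $z$ be a unit eigenvector for $\lambda$, and put $w(v)=1-\langle v,z\rangle^2$, so that $\int w\,d\nu=1-\lambda$. Under $\omega$, the variable $\langle v,z\rangle$ has density proportional to $(1-y^2)^{(k-3)/2}$ on $[-1,1]$. Therefore
$$\int w^{-\alpha}d\omega=\frac{\int_{-1}^1(1-y^2)^{-1/2}\,dy}{\int_{-1}^1(1-y^2)^{(k-3)/2}\,dy}=\frac{\sqrt\pi\,\Gamma(k/2)}{\Gamma((k-1)/2)}\le\sqrt{\frac{\pi k}2}=s_0^{-\alpha},$$
where we used $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$. Two applications of Jensen's inequality give
$$-\alpha\ln(1-\lambda)\le\int\ln(w^{-\alpha})\,d\nu=I+\int\ln\frac{w^{-\alpha}}h\,d\nu\le I+\ln\int w^{-\alpha}d\omega\le I-\alpha\ln s_0.\qedhere$$
\end{proof}

For $s>0$ define $\chi(s)=\alpha s\,(1+\ln(s_0/s))$. Then $\chi'(s)=\alpha\ln(s_0/s)$, and
\begin{equation}\label{eq:legendre}
\max_{s>0}\big(\chi(s)+sy\big)=\kappa e^{y/\alpha}\qquad\text{for all }y\in\RR.
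\end{equation}
In particular $\chi\le\chi(s_0)=\kappa$. Moreover, $\chi(s)\to0$ as $s\to0$, and $\chi(s)<0$ for $s\ge e$.

Fix $p,q>0$ with $p+q=1$, and fix $0<\eps<e^{-\kappa}$. Let $f:\RR^D\to[\eps,1]$ and $g:\RR^{D\times k}\to[\eps,1]$ be continuous functions, each equal to $\eps$ outside a compact set. Let $f_t(x)=\int f(x+\sqrt t\,y)\,d\gamma(y)$, and define $g_t$ in the same way. These functions are jointly continuous for $t\ge0$, and for $t>0$ they are smooth solutions of the heat equation $2\partial_t=\Delta$. For $0\le t\le1$, $G\in\RR^{D\times k}$ and $s>0$, define
$$\Psi(t,G,s)\od\chi(s)+s\ln\int f_t(Gv)^{1/(ps)}\,d\omega(v)+\frac1q\ln g_t(G).$$

\begin{lemma}\label{lem:max}
$\Psi(1,0,s_0)\le\max\big\{0,\ \sup_{G,s}\Psi(0,G,s)\big\}.$
\end{lemma}

\begin{proof}
Suppose not, and choose $\eta>0$ so that $m\od\Psi(1,0,s_0)-\eta$ still exceeds the right-hand side. In particular $m>0$.
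\smallskip

\noindent\emph{Step 1: $\Psi-\eta t$ attains its maximum.} The last two terms of $\Psi$ are nonpositive. On the nonempty set where $\Psi-\eta t\ge m$ we therefore have $\chi(s)\ge m$, which confines $s$ to a compact subinterval of $(0,\infty)$. We also have $g_t(G)\ge e^{-q\kappa}>\eps$ there. This confines $G$ to a bounded set, because $g_t(G)\to\eps$ as $|G|\to\infty$, uniformly for $0\le t\le1$. By continuity the maximum is attained, at a point $(t,G,s)$. The choice of $m$ forces $t>0$. At this point,
\begin{equation}\label{eq:critical}
\partial_s\Psi=0,\qquad\nabla_G\Psi=0,\qquad\Delta_G\Psi\le0,\qquad\partial_t\Psi\ge\eta.
\end{equation}
All quantities below are evaluated there.
\smallskip

\noindent\emph{Step 2: the derivative in $s$.} Let $\varphi=\ln f_t$, $\psi=\ln g_t$ and $\beta=1/(ps)$. Let $\nu$ be the probability measure on $S^{k-1}$ whose density relative to $\omega$ is proportional to $e^{\beta\varphi(Gv)}$. With $I$ and $\lambda$ as in Lemma~\ref{lem:entropy},
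$$\partial_s\Psi=\chi'(s)+\ln\int e^{\beta\varphi(Gv)}d\omega-\beta\int\varphi(Gv)\,d\nu=\alpha\ln(s_0/s)-I.$$
Hence $s=s_0e^{-I/\alpha}$, and Lemma~\ref{lem:entropy} gives $s\le1-\lambda$. Now put
$$u(v)=(\nabla\varphi)(Gv),\qquad a=\int|u|^2\,d\nu,\qquad M=\int u\,v^T\,d\nu\in\RR^{D\times k}.$$
By the Cauchy--Schwarz inequality, $|M|^2=\int\langle u,Mv\rangle\,d\nu\le\sqrt a\,\sqrt\lambda\,|M|$. Thus $|M|^2\le\lambda a$, and so
\begin{equation}\label{eq:M}
|M|^2\le a\qquad\text{and}\qquad a-|M|^2\ge sa.
\end{equation}

\noindent\emph{Step 3: the derivatives in $t$ and $G$.} Let $\Phi$ denote the middle term of $\Psi$. Since $|v|=1$, the function $G\mapsto\varphi(Gv)$ has gradient $uv^T$, of norm $|u|$, and Laplacian $(\Delta\varphi)(Gv)$. The heat equation gives $2\partial_t\varphi=\Delta\varphi+|\nabla\varphi|^2$. Using $s\beta=1/p$, we obtain
\begin{align*}
\nabla_G\Phi&=\frac1pM,\\
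\Delta_G\Phi&=\frac1p\Big(\int(\Delta\varphi)(Gv)\,d\nu+\beta\big(a-|M|^2\big)\Big),\\
2\partial_t\Phi&=\frac1p\Big(\int(\Delta\varphi)(Gv)\,d\nu+a\Big).
\end{align*}
Likewise $2\partial_t\psi-\Delta_G\psi=|\nabla_G\psi|^2$, and $\nabla_G\Psi=0$ gives $\nabla_G\psi=-(q/p)M$. Adding the two contributions and applying \eqref{eq:M},
$$p^2\big(2\partial_t\Psi-\Delta_G\Psi\big)=pa-\frac{a-|M|^2}s+q|M|^2\le pa-a+qa=0.$$
By \eqref{eq:critical}, the left-hand side is at least $2p^2\eta>0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The hypothesis passes to subsets of $A$ and $B$, so by inner regularity we may assume that both sets are compact. Write $L_A=\ln(1/\gamma(A))$ and $L_B=\ln(1/\gamma(B))$.

Fix $\theta'>\theta$. We claim that there is a $\rho>0$ such that
\begin{equation}\label{eq:thick}
\omega\{v\mid\dist(Gv,A)\le\rho\}\le\theta'\qquad\text{whenever }\dist(G,B)\le\rho.
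\end{equation}
Otherwise there are counterexamples $G_j$ with $\rho_j\to0$, and we may assume that $G_j\to G\in B$. If $\dist(G_jv,A)\le\rho_j$ for infinitely many $j$, then $Gv\in A$. The reverse Fatou lemma now gives $\omega\{v\mid Gv\in A\}\ge\theta'$, contrary to hypothesis.

We apply Lemma~\ref{lem:max} to
$$f(x)=\max\{\eps,\,1-\dist(x,A)/\rho\},\qquad g(G)=\max\{\eps,\,1-\dist(G,B)/\rho\}.$$
At time $1$ we have
$$\Psi(1,0,s_0)=\kappa+\frac1p\ln\int f\,d\gamma+\frac1q\ln\int g\,d\gamma\ \ge\ \kappa-\frac{L_A}p-\frac{L_B}q.$$
At time $0$ there are three cases.
\begin{itemize}
\item If $\dist(G,B)>\rho$, then $\Psi(0,G,s)\le\kappa+\frac1q\ln\eps<0$.
\item If $s\ge e$, then $\Psi(0,G,s)\le\chi(s)<0$.
\item Otherwise $1/(ps)\ge1/e$, and \eqref{eq:thick} gives $\int f(Gv)^{1/(ps)}d\omega\le\theta'+\eps^{1/e}$. By \eqref{eq:legendre}, $\Psi(0,G,s)\le\kappa\,(\theta'+\eps^{1/e})^{1/\alpha}$.
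\end{itemize}
It follows that $\kappa-L_A/p-L_B/q\le\kappa\,(\theta'+\eps^{1/e})^{1/\alpha}$. Letting $\eps\to0$ and then $\theta'\to\theta$, we get
$$\frac{L_A}p+\frac{L_B}q\ge\kappa\,\big(1-\theta^{1/\alpha}\big).$$
The infimum of the left-hand side over $p+q=1$ is $(\sqrt{L_A}+\sqrt{L_B})^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logconcave}}\label{sec:proof-lc}

We first reduce the ambient dimension to $N$, and then replace the log-concave measure by a Gaussian. Recall that log-concavity is preserved by affine maps, by conditioning on convex sets, and by weak limits \cite{Borell-C,BGVV}. A random vector is \emph{isotropic} if it has mean zero and identity covariance. We use three known results about an isotropic log-concave random vector $Z$ in $\RR^r$, $r\ge1$.

\begin{itemize}
\item[(F1)] (Borell's lemma \cite{Borell-C,BGVV}.) For every unit vector $z$, $\ \EE\exp(|\langle Z,z\rangle|/K_1)\le2$.
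\item[(F2)] (The slicing theorem of Klartag and Lehec \cite{KL}; see \cite{BGVV} for the equivalence of its forms.) The density of $Z$ is at most $K_2^{\,r}$.
\item[(F3)] (Gaussian comparison \cite[Theorem 1.2]{Bizeul}.) Let $\|\cdot\|$ be the Minkowski functional of a convex body, not necessarily symmetric, with the origin in its interior. If $\zeta$ is a standard Gaussian vector, then $\EE\|\zeta\|\le\Lambda\,\EE\|Z\|$, where $\Lambda=K_3\sqrt{\ln(2r)}$.
\end{itemize}

\noindent The inequality (F3) combines an estimate of Bizeul and Klartag \cite{BK} with a recent third-moment bound of Letwin. With the earlier value $\Lambda=K_3\ln(2r)$ from \cite{BK}, the argument below gives $\ln^2(2N)$ in place of $\ln(2N)$.

The following lemma is a form of the localization method \cite{GM,LS,FG}.

\begin{lemma}\label{lem:local}
Let $\mu$ be log-concave, and let $V_1,\ldots,V_N$ be compact sets with $\mu(V_j)\ge\delta>0$. There is a log-concave probability measure $\nu$, supported on a flat of dimension at most $N$, with $\nu(V_j)\ge\delta$ for every $j$.
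\end{lemma}

\begin{proof}
Fix a closed ball containing all the $V_j$. Let $\M$ be the set of log-concave probability measures on this ball that give each $V_j$ measure at least $\delta$. It contains $\mu$ conditioned on the ball, and it is weakly compact because the $V_j$ are closed. Choose $\nu\in\M$ to minimize the continuous function $\Var(\nu)=\int|x|^2d\nu-|\int x\,d\nu|^2$.

Suppose that the support of $\nu$ spans a flat $F$ of dimension at least $N+1$. The measure $\nu$ and its restrictions to $V_1,\ldots,V_N$ are $N+1$ absolutely continuous measures on $F$. By the ham sandwich theorem, some hyperplane in $F$ bisects all of them. Conditioning $\nu$ on the two sides gives measures $\nu_+,\nu_-\in\M$ with average $\nu$. Their barycenters $b_+,b_-$ lie strictly on opposite sides of the hyperplane, and
$$\Var(\nu)=\tfrac12\Var(\nu_+)+\tfrac12\Var(\nu_-)+\tfrac14|b_+-b_-|^2.$$
This contradicts the minimality of $\Var(\nu)$.
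\end{proof}

\begin{lemma}\label{lem:replace}
For each $r\ge1$ there is a Gaussian measure $\gamma'$ on $\RR^r$ with the following property. If $\nu$ is an isotropic log-concave measure on $\RR^r$, $L\ge\ln2$, and $V$ is a compact convex set with $\nu(V)\ge e^{-L}$, then
$$\gamma'(V)\ge\exp\big(-K_4L^2\ln(2r)\big).$$
\end{lemma}

\begin{proof}
Put $a_0=1/(K_2\sqrt{2\pi e})$ and $\tau=a_0/(2\Lambda)$. We take $\gamma'$ to be the centered Gaussian with covariance $\tau^2$ times the identity.

Let $Y$ be distributed as $\nu$ conditioned on $V$. Then $Y$ is log-concave, and its density is at most $e^L$ times that of $\nu$. Its mean $b$ lies in the interior of $V$. For any unit vector $z$, Jensen's inequality and (F1) give $\exp(\langle b,z\rangle/K_1)\le2e^L$. Hence
\begin{equation}\label{eq:mean}
|b|\le2K_1L.
\end{equation}

Let the covariance of $Y$ have orthonormal eigenvectors $z_1,\ldots,z_r$ and eigenvalues $a_1^2,\ldots,a_r^2$, with $a_i>0$. Let $J=\{i\ge 1\mid a_i<a_0\}$. We claim that
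\begin{equation}\label{eq:thin}
\sum_{i\in J}\ln(a_0/a_i)\le L.
\end{equation}
We may assume $J\neq\emptyset$. Project $Y$ onto the span of $\{z_i\}_{i\in J}$. By (F2), applied to the corresponding marginal of $\nu$, the projection has density at most $e^LK_2^{|J|}$. Its differential entropy is thus at least $-L-|J|\ln K_2$. The entropy is also at most that of a Gaussian with the same covariance, which is $\sum_{i\in J}\ln(\sqrt{2\pi e}\,a_i)$. Comparing the two bounds proves \eqref{eq:thin}.

Let $\|\cdot\|$ be the Minkowski functional of $V-b$, so that $\EE\|Y-b\|\le1$. Let $\zeta_1,\ldots,\zeta_r$ be independent standard Gaussian variables. Applying (F3) after the linear change of coordinates that makes $Y-b$ isotropic, we get $\EE\|\sum_ia_i\zeta_iz_i\|\le\Lambda$. Put $a_i'=\min\{a_i,a_0\}$. The vector $\sum_ia_i\zeta_iz_i$ has the law of $\sum_ia_i'\zeta_iz_i$ plus an independent centered Gaussian, so Jensen's inequality gives $\EE\|\sum_ia_i'\zeta_iz_i\|\le\Lambda$ as well. By Markov's inequality, the Gaussian vector
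$$W=b+\frac1{2\Lambda}\sum_{i=1}^ra_i'\zeta_iz_i$$
lies in $V$ with probability at least $1/2$.

By \eqref{eq:mean} and \eqref{eq:thin}, the relative entropy of the law of $W$ with respect to $\gamma'$ is
$$\frac{|b|^2}{2\tau^2}+\sum_{i\in J}\Big(\frac{(a_i/a_0)^2-1}2+\ln\frac{a_0}{a_i}\Big)\le\frac{2K_1^2L^2}{\tau^2}+L.$$
Relative entropy does not increase when we record only whether a point lies in $V$. The quantity above is therefore at least $\frac12\ln(1/\gamma'(V))-\ln2$. Since $\tau^{-2}$ is a constant multiple of $\ln(2r)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Each of the given sets contains a compact set of measure at least $\delta/2$, and hence contains its convex hull $V_j$, which is also compact. By Lemma~\ref{lem:local} there is a log-concave measure $\nu$ with $\nu(V_j)\ge\delta/2$ for all $j$, whose support spans a flat $F$ of dimension $r\le N$. If $r=0$, the point $F$ lies in every $V_j$. Otherwise, choose affine coordinates on $F$ in which $\nu$ is isotropic. By Lemma~\ref{lem:replace}, a single Gaussian measure on $F$ gives each $V_j\cap F$ measure at least $e^{-L'}$, where $L'=K_4\ln^2(2/\delta)\ln(2N)$. Corollary~\ref{cor:ell}(i) provides a flat in $F$ that meets every $V_j$ and has dimension at most $\ell(4L'+4\ln N)\le K\ln(2N)\ln^2(2/\delta)$.
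\end{proof}

\subsection{Proof of Theorems~\ref{thm:main}--\ref{thm:borel}}\label{sec:proof-main}

For $a>0$ and $y\ge0$ we have $\ln(1+ay)\le y+\ln a-1+1/a$. Consequently,
\begin{equation}\label{eq:ell}
\ell(2y)\le3y+7,\qquad\ell(8y)\le9y+8,\qquad\ell(15y)\le16y+8.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:borel}]
The atoms are disjoint, so at most $1/\delta$ of them have measure at least $\delta$. If there are none, any point will do. Otherwise, Corollary~\ref{cor:ell}(i) gives a flat meeting all of them, of dimension at most $\ell(8\ln(1/\delta))\le9\ln(1/\delta)+8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c^1,\ldots,c^N$ be the codewords of probability at least $\delta$, so that $N\le1/\delta$. A flat that meets each $U_{\supp(c^j)}$ also meets $U_{\supp(c)}$ for every $c\in S$. By Lemma~\ref{lem:slice}, such a flat of dimension $k\ge 1$ gives $d(S;\C)\le k+1$.

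In case (i) we use the flat of Theorem~\ref{thm:borel}, noting that $A_{c^j}\subseteq U_{\supp(c^j)}$. In case (ii) we apply Theorem~\ref{thm:logconcave} to the sets $U_{\supp(c^j)}$, which are convex and have measure at least $\delta$, and absorb the extra dimension into $K$. If every maximal codeword has probability at least $\delta$, then $S=\C$ and $d(S;\C)=d(\C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
If $\mu$ is elliptical, apply Corollary~\ref{cor:ell}(ii) to the partition into atoms, and take $\C'=\C|_E$ for the resulting flat $E$. The bound follows from \eqref{eq:ell}.

If $\mu$ is log-concave, let $\delta=e^{-(H+1)/\eps}$. The nonnegative random variable $\ln(1/p(c))$ has mean $H$. By Markov's inequality, the codewords with $p(c)<\delta$ have total probability at most $\eps$. Now apply Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
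Let $\delta=m^{-3}$. The probability that some codeword with $p(c)<\delta$ is evoked twice is at most
$$\binom m2\sum_{p(c)<\delta}p(c)^2\le\binom m2\delta\le\frac1m.$$
Outside this event, $S$ consists of at most $m$ codewords, each of probability at least $\delta$. If $S$ is empty, the slice by any line gives $d(S;\C)=1$. Otherwise, in the elliptical case, Corollary~\ref{cor:ell}(i) gives a flat $E$ with $S\subseteq\C|_E$ and
$$\dim E\le\ell\big(2(\sqrt3+1)^2\ln m\big)\le\ell(15\ln m)\le16\ln m+8.$$
In the log-concave case, apply Theorem~\ref{thm:main}(ii).
\end{proof}

\end{document}
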